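# A Constant-Factor Approximation for the Rooted Min-Max Cycle Cover Problem With Disk Neighborhoods, Service Times, and Arbitrary Vehicle Speeds

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how to route K vehicles from their depots so that they serve n Points of Interest (POIs) in the plane and the longest tour time is minimized. A POI can be served from anywhere in a disk around it, and its service time is the same for all vehicles. Known guarantees for this problem require one common speed and one common radius, and they contain an additive term proportional to the radius. We remove all three restrictions. We give a polynomial-time algorithm whose longest tour time is at most an absolute constant times the optimum, for arbitrary depots, speeds, radii, overlaps, and service times. More generally, for connected neighborhoods in the plane, a ρ-approximation for the single-vehicle prize-collecting problem yields an O(ρ)-approximation for the whole fleet. The main difficulty is that a faster vehicle travels faster but does not serve faster, so travel and service cannot be merged into one edge weight. The constant is large and is not optimized.**

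***Index Terms*— Min-max cycle cover with neighborhoods, heterogeneous vehicles, multiple depots, service times, approximation algorithms.**

## I. Introduction

This paper is about the min-max cycle cover problem with neighborhoods. Vehicles leave their depots, jointly serve a set of POIs, and return, and the last one should be back as early as possible. Consider data collection in a sensor network by ground robots and drones. Their speeds may differ by orders of magnitude, and different sensors have different radio ranges. The time to download the data of a sensor, however, is set by the sensor, and a drone needs as long for it as a robot does. The same holds when a mixed fleet inspects the sites of a disaster area.

Deng *et al.* [1] formulated the problem with both neighborhoods and service times. For a common speed $\eta$ and a common radius $R$, they obtained longest tour times of $7.75\cdot OPT+20.4R/\eta$ with one depot and $(28+\epsilon)OPT+112R/\eta$ with multiple depots. Two gaps separate these results from the applications above.

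The first gap concerns the neighborhoods. The additive term can be arbitrarily larger than $OPT$, so these bounds are not approximation ratios. They also do not cover different radii.

The second gap concerns the speeds. Gørtz *et al.* [3] gave a constant ratio for different speeds when there is one depot, the POIs are points, and service takes no time. They left multiple depots open, for which the set-cover method described in their paper gives $O(\log n)$. Service times add a further obstacle. With one speed, a service time can be converted into a length, as in [1]. With many speeds, each vehicle has its own conversion rate. A slow vehicle is as good as a fast one on a dense cluster of POIs, and it is nearly useless on a sparse one.

The main contribution of this paper closes both gaps in the plane.

> **Main result (Theorem 2).** The multi-rooted min-max cycle cover problem with disk neighborhoods in the plane has a polynomial-time $O(1)$-approximation algorithm, with no additive term. The number of vehicles, their depots and speeds, the radii, and the vehicle-independent service times are all arbitrary.

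To the best of our knowledge, no constant ratio has been published for arbitrary speeds together with such service times, even for point POIs. The result includes the single-rooted variant of [1]. The remaining variant of [1], the rootless one, has no finite ratio unless P = NP (Section II-B). Theorem 2 follows from a reduction to one vehicle that works for all connected neighborhoods (Theorem 1).

The novelty of the algorithm is the way it separates travel from service. Every POI receives a *pivot*, which is a square containing it. Vehicles whose range is at most about the size of the pivot account for the travel to the POI. Vehicles whose range is at least about that size account for its service. We first build short trips that ignore service. If a trip contains too much service, a faster vehicle can repeat it and take over a full load. Both the choice of pivots (Lemma 4) and the construction of trips (Lemmas 6–8) run through an unbounded number of scales. The technical work is to lose a constant factor once, rather than once per scale.

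Section II gives the model and the tools. Section III chooses the pivots, and Section IV constructs the tours. Section V treats disks of arbitrary radii. Section VI discusses related work, and Section VII concludes.

## II. Preliminaries

### A. System Model

Let $V$ be a set of $n$ POIs. Each $v\in V$ has a compact connected neighborhood $D(v)\subset\mathbb R^2$ and a service time $h(v)\ge0$. Neighborhoods may overlap. Vehicle $k$, for $1\le k\le K$, has a depot $s_k$ and a speed $\eta_k>0$. Depots may coincide.

A solution partitions $V$ into sets $V_1,\dots,V_K$. It gives vehicle $k$ a closed polygonal tour $C_k$ that contains $s_k$ and meets $D(v)$ for every $v\in V_k$. Writing $|\cdot|$ for length, the tour time is
$$w(C_k)=\frac{|C_k|}{\eta_k}+\sum_{v\in V_k}h(v).$$

We count arithmetic operations at unit cost. We assume that the distance from a neighborhood to a point, and a point of its intersection with a segment or a square, can be found in polynomial time. A function applied to a set denotes the sum of its values. A *network* is a connected finite union of segments, possibly a single point.

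### B. Problem Definitions

The *multi-rooted min-max cycle cover problem with neighborhoods* is to minimize $\max_k w(C_k)$. Its optimal value is $OPT$. The *single-rooted* problem is the case $s_1=\dots=s_K$.

In the *rootless* problem the tours need not contain depots. With equal disks and zero service times, its optimum is zero exactly when $K$ points pierce all the disks. Deciding this is NP-hard [11], and an algorithm with any finite ratio would decide it. We therefore consider only the rooted problems.

We also need a single-vehicle problem. We are given a square of side $\ell$, a corner $o$ of it, and neighborhoods inside the square with nonnegative penalties. The *value* of a network containing $o$ is its length plus the penalties of the neighborhoods it misses. Let $opt$ be the minimum value. For an integer $\rho\ge1$, a *$\rho$-procedure* is a polynomial-time algorithm that returns such a network of value at most $\rho(opt+\ell)$. Every $\rho$-approximation for this prize-collecting problem is a $\rho$-procedure. Sections III and IV assume that a $\rho$-procedure is available, and use the constant
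$$\gamma=6500\rho .$$

### C. Known Results

**Fact 1** (Goemans and Williamson [5]; see [6] for this form). Given a finite metric with a root and penalties $\pi\ge0$, one can find in polynomial time a tree $T$ containing the root such that
$$|T|+\pi(\text{points not in }T)\le 2|T^*|+\pi(\text{points not in }T^*)$$
for every tree $T^*$ containing the root. This is their Lagrangian-preserving guarantee after rescaling the penalties. Also, the undirected cut relaxation of the Steiner tree problem has integrality gap at most 2.

**Fact 2** (Lenstra, Shmoys, and Tardos [7]). Suppose that jobs of size at most 1 can be fractionally assigned to their permitted machines within given capacities. Then an integral assignment that exceeds each capacity by at most 1 can be found in polynomial time.

**Fact 3** (Dumitrescu and Tóth [8]). The shortest tour meeting a given set of disks of arbitrary radii in the plane can be approximated within a constant factor in polynomial time.

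**Fact 4** (Chan *et al.* [9]). Given finitely many weighted points and disks in the plane, a fractional hitting set for the disks can be rounded to a hitting set whose weight is larger by at most a constant factor.

### D. Cells

Let $B_0=\max_v\min_k\{h(v)+2\,\mathrm{dist}(s_k,D(v))/\eta_k\}$. Serving each POI by a separate round trip of its best vehicle shows that $B_0\le OPT\le nB_0$. This also solves the case $B_0=0$. Otherwise we try the guesses $B=2^iB_0$ for $0\le i\le\lceil\log_2n\rceil$, abandon a guess if some step fails, and return the best solution found. One guess satisfies $OPT\le B\le 2\,OPT$. *From now on we assume $B\ge OPT$.*

The *load* of a POI is
$$u(v)=\tfrac12\big(h(v)/B+1/n\big)\in[1/(2n),1].$$
Each optimal tour serves a load of at most 1.

The optimal tour of vehicle $k$ has length at most $L_k=\eta_kB$, so it stays within distance $L_k/2$ of $s_k$. Take the power of two in $(L_k,2L_k]$, and the closed squares of the standard dyadic grid with this side. At most four of them come within distance $L_k/2$ of $s_k$. We call them the *cells* of vehicle $k$.

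A cell $c$ has side $\ell_c$ and lower-left corner $o_c$. Its *crew* consists of the $m_c\ge1$ vehicles that have $c$ as a cell. Two cells are nested or have disjoint interiors, so the cells form a forest under containment. We write $a\preceq b$ for $a\subseteq b$. Intervals such as $[a,b]$ and $(a,b]$ denote chains of cells. A family $\mathcal U$ of cells is *upward closed* if it contains all ancestors of its members, and $m(\mathcal U)=\sum_{c\in\mathcal U}m_c$.

Fix an optimal solution, for the analysis only. For each POI $v$, choose a cell $c^*(v)$ of the vehicle serving $v$ that contains the point where $v$ is served. Then
$$u(\{v:c^*(v)=c\})\le m_c .\tag{1}$$

Let $O_c$ consist of the boundary $\partial c$ and the parts in $c$ of the optimal tours of the crew. If such a tour lies in the interior of $c$, join it to $\partial c$ by a segment of length at most $\ell_c/2$. Then $O_c$ is a network, it meets $D(v)$ whenever $c^*(v)=c$, and
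$$|O_c|\le 6m_c\ell_c .\tag{2}$$

A POI is a *boundary POI* if its neighborhood meets the boundary of some cell, and an *inner POI* otherwise. By connectedness, the neighborhood of an inner POI $v$ lies in the interior of every cell it meets. The smallest such cell is the *home* of $v$, and $c^*(v)$ is the home or one of its ancestors. Let $V(c)$ be the set of inner POIs lying in $c$, and let
$$W_c=\{v\in V(c):c^*(v)\succ c\}.$$
These are the POIs that the optimal solution leaves to the crews of larger cells.

## III. Algorithm for Choosing the Pivots

### A. The Basic Idea

This section concerns only inner POIs. We process the cells from the bottom up. For each cell $c$ we build a rooted *guide tree* $T_c$, which contains the guide trees of the children of $c$ and has a vertex for each POI in $V(c)$. The cell then *pays* for edges of total length $O(\gamma m_c\ell_c)$. It *settles* some POIs whose paths to the root of $T_c$ are fully paid, and it becomes their *pivot*. The aim is to leave an unsettled load of $O(\gamma)\,u(W_c)$. Payments are only bookkeeping; Section IV turns them into tours.

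A *rooted subtree* is a subtree containing the root. For a rooted subtree $X$ of $T_c$ and a multiplier $\lambda>0$, put
$$f_\lambda(X)=(\text{unpaid length of }X)+\lambda\cdot(\text{unsettled load of }T_c\text{ outside }X).$$
Let $\Phi^0_c(\lambda)$ be the minimum of $f_\lambda$ just before Step Three below, and let $\Phi_c(\lambda)$ be the minimum just after it. Let $R_c$ be the load in $V(c)$ that is unsettled just after Step Three. Clearly $\Phi_c(\lambda)\le\lambda R_c$.

A cell does not know which $\lambda$ will matter to its ancestors, so its tree must be good for every $\lambda$. We use doubling for this, as in simultaneous network design [12]. Write $\ell=\ell_c$. Given numbers $\nu_0,\nu_1,\dots$, the *epoch* of index $i$ is
$$\big\lfloor\log_2(\max\{\ell,\nu_0,\dots,\nu_i\}/\ell)\big\rfloor .$$
For a set $S$ of points, $\mu(S)$ is the length of a minimum spanning tree of $S\cup\{o_c\}$. It is at most twice the length of any network containing these points.

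### B. Algorithm

*1) Step One: Fix the Service Points.* Suppose that $q\ge1$ POIs have home $c$; if there are none, skip this step. Let $opt(\lambda)$ be the optimal prize-collecting value for these POIs, with corner $o_c$ and penalties $\lambda u(v)$.

Run the $\rho$-procedure with $\lambda_i=2^i\ell/q$ for $i=0,1,\dots$, until the returned network meets all $q$ neighborhoods. Since $opt(\lambda)\le2q\ell$ and $u(v)\ge1/(2n)$, there are $O(\log(n\rho))$ runs. Divide the runs into epochs by their values, and keep the last network of each epoch. The *service point* of $v$ is a point of $D(v)$ on the first kept network that meets $D(v)$.

*2) Step Two: Build the Guide Tree.* There are two kinds of *terminals*.

- Each POI $v$ with home $c$ is a terminal at its service point, with penalty $\pi_v(\lambda)=\lambda u(v)$.
- Each child $b$ of $c$ is a terminal at $o_b$, with penalty $\pi_b(\lambda)=\lambda R_b-\Phi_b(\lambda)$.

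All penalties are nonnegative and nondecreasing in $\lambda$. Indeed, $\pi_b(\lambda)$ is the maximum, over rooted subtrees of $T_b$, of $\lambda$ times the unsettled load in the subtree minus its unpaid length.

Let $t$ be the number of terminals. Round each $\pi(\lambda)/40$ down to one of the values $0,\ell/t,2\ell/t,4\ell/t,\dots$, where the list ends at its first value that is at least $3\ell$. Call that value the *cap*. As $\lambda$ grows, we obtain a chain of $O(t\log 2t)$ rounded vectors $\hat\pi^0\le\hat\pi^1\le\cdots$. Append the vector in which every entry is the cap.

For each $\hat\pi^i$ compute a set $S^i$ of terminals as follows. Apply Fact 1 with root $o_c$, add the terminals of the returned tree to $S^i$, and set their penalties to zero. Repeat this until a call covers no terminal of positive penalty, and discard that last call.

Divide the indices into epochs by the numbers $\mu(S^i)$. For each nonempty epoch $g$, let $Z_g$ be the union of its *first* and its *last* set. There is a closed walk through $Z_g$ of length at most $8\cdot2^g\ell$. Cut it into $8\cdot 2^g$ arcs of length at most $\ell$, and allot each terminal of $Z_g$ that is in no earlier $Z_{g'}$ to one arc through it. Join the terminals of each arc in order by a path, and link one end of the path to $o_c$. The edges added for epoch $g$ have total length at most $20\cdot2^g\ell$.

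All these paths form a tree $J_c$ rooted at $o_c$, of depth at most $2.5\ell$. If $t=0$, then $J_c$ is the single vertex $o_c$. By Lemma 2 below, $J_c$ contains every terminal.

To obtain $T_c$, identify each child terminal $b$ with the root of $T_b$. Then put a new edge, the *stem* of $c$, above the root of $J_c$. The stem has nominal length $2\ell$, but both of its ends are located at $o_c$. Cell $c$ pays for its stem immediately. Since a child has at most half the side of its parent, $T_c$ has depth at most $9\ell$.

*3) Step Three: Pay for a Subtree.* Let $E_c=21\gamma m_c\ell$. If the smallest rooted subtree containing all unsettled POIs has unpaid length at most $E_c$, let $X_c$ be that subtree.

Otherwise, let $\lambda_c>0$ be the smallest $\lambda$ for which some minimizer of $f_\lambda$ has unpaid length at least $E_c$. We have
$$f_\lambda(X\cup X')+f_\lambda(X\cap X')=f_\lambda(X)+f_\lambda(X'),\tag{3}$$
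so $f_{\lambda_c}$ has a smallest minimizer $X^-$ and a largest minimizer $X^+$. The unpaid length of $X^+$ is at least $E_c$. That of $X^-$ is less than $E_c$, because a minimizer for $\lambda$ slightly below $\lambda_c$ also minimizes $f_{\lambda_c}$. Starting from $X^-$, add the edges of $X^+$ in depth-first preorder until the unpaid length is at least $E_c$. Call the result $X_c$.

In both cases, $c$ pays for all unpaid edges of $X_c$. It settles every unsettled POI $v$ in $X_c$ and sets its pivot to $d(v)=c$.

The functions and minimizers above can be computed in polynomial time. The best gain from an edge and the subtree below it is the positive part of a sum of a linear function and the gains of the child edges. It is convex, nondecreasing, and piecewise linear in $\lambda$, and each edge adds at most one breakpoint.

### C. Algorithm Analysis

We first show that fixing the service points costs little, for every $\lambda$.

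**Lemma 1.** For every $\lambda>0$, the POIs with home $c$ can be split into sets $S$ and $\bar S$ with $\mu(S)+\lambda u(\bar S)\le20\rho\,(opt(\lambda)+\ell)$, where $\mu(S)$ refers to the service points.

*Proof:* Let $i$ be the first run with $\lambda_i\ge\lambda$, or the final run if there is none. Then $opt(\lambda_i)\le\max\{2\,opt(\lambda),\ell\}$. As $opt$ is nondecreasing, the epoch $g$ of run $i$ satisfies $2^g\ell\le2\rho\,(opt(\lambda)+\ell)$.

Let $S$ consist of the POIs met by the kept networks of epochs at most $g$. These networks all contain $o_c$, have total length at most $4\cdot2^g\ell$, and contain the service points of $S$. Hence $\mu(S)\le8\cdot2^g\ell$. The kept network of epoch $g$ either meets every neighborhood or was computed with a multiplier of at least $\lambda$. Hence $\lambda u(\bar S)\le2\cdot2^g\ell$. □

In the next lemma, the penalties on the right have coefficient one. Any larger coefficient would be compounded at every level of the cell forest.

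**Lemma 2.** The tree $J_c$ contains every terminal. For every $\lambda>0$ and every set $S^*$ of terminals, $J_c$ has a rooted subtree $Y$ such that, with $\pi=\pi(\lambda)$,
$$|Y|+\pi(\text{terminals not in }Y)\le240\mu(S^*)+80\ell+\pi(\text{terminals not in }S^*).$$

*Proof:* We first show, for every $i$, that
$$\mu(S^i)\le2\mu(S^*)+\hat\pi^i(S^i\setminus S^*),\tag{4}$$
$$\hat\pi^i(S^*\setminus S^i)\le2\mu(S^*).\tag{5}$$
Let the first call return a tree of length $x$ with terminal set $A$. Fact 1 gives
$$x+\hat\pi^i(S^*\setminus A)\le2\mu(S^*)+\hat\pi^i(A\setminus S^*).$$
Comparison with the one-vertex tree shows that each later tree is no longer than the penalty it newly covers. The later trees thus have total length at most
$$\hat\pi^i(S^i\setminus A)\le\hat\pi^i(S^*\setminus A)+\hat\pi^i\big(S^i\setminus(A\cup S^*)\big).$$
Adding the two bounds proves (4). Fact 1 for the discarded call proves (5).

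Apply (5) to a single terminal. Its distance from $o_c$ is at most $\sqrt2\ell$, so a terminal whose entry in $\hat\pi^i$ is the cap belongs to $S^i$. In particular, the final set contains all terminals, and so does $J_c$.

Now let $\hat\pi^i$ be the rounded vector for $\lambda$. Let $g$ be the epoch of $i$, with first index $i'$ and last index $i''$. Let $Y$ consist of the paths of epochs at most $g$. Then $|Y|\le40\cdot2^g\ell$, and $Y$ contains $S^{i'}\cup S^{i''}$. Either $g=0$ or $2^g\ell\le\mu(S^{i'})$. Since $\hat\pi^{i'}\le\pi/40$, inequality (4) gives
$$|Y|\le40\ell+80\mu(S^*)+\pi(Y\setminus S^*).$$

A terminal outside $S^{i''}$ is below the cap in $\hat\pi^{i''}$, and hence in $\hat\pi^i$. Its penalty is therefore at most $80$ times its entry in $\hat\pi^{i''}$, plus $40\ell/t$. By (5),
$$\pi(S^*\setminus Y)\le160\mu(S^*)+40\ell .$$
Add the last two inequalities, and add to both sides the penalty of the terminals in neither $Y$ nor $S^*$. □

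**Lemma 3.** Cell $c$ pays for a total length of at most $22\gamma m_c\ell$. In the second case of Step Three,
$$\Phi_c(\lambda)\le\Phi_c^0(\lambda)-E_c\quad\text{for all }\lambda\ge\lambda_c,\tag{6}$$
$$\lambda_cR_c\le\Phi^0_c(\lambda_c)-E_c+9\ell.\tag{7}$$

*Proof:* No edge is longer than $2\ell$. So $c$ pays at most $E_c+2\ell$ in Step Three, besides $2\ell$ for its stem. In the rest of the proof, $f$ refers to the state before Step Three.

Let $\lambda\ge\lambda_c$, and let $X$ minimize $f_\lambda$. By (3),
$$f_\lambda(X\cup X^+)-f_\lambda(X)=f_\lambda(X^+)-f_\lambda(X\cap X^+)\le f_{\lambda_c}(X^+)-f_{\lambda_c}(X\cap X^+)\le0 .$$
Thus $X\cup X^+$ is a minimizer that contains $X_c$. Paying for $X_c$ lowers its value by at least $E_c$, which proves (6).

Let $\Pi$ be the path from the root through the last edge added to $X_c$. By the depth-first order, $X_c$ consists of $X^-\cup\Pi$ and some disjoint complete branches of $X^+$. Deleting such a branch from $X^+$ cannot lower $f_{\lambda_c}$. So the unpaid length of the branch is at most $\lambda_c$ times its unsettled load. Therefore
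$$E_c+\lambda_cR_c\le f_{\lambda_c}(X_c)\le f_{\lambda_c}(X^-\cup\Pi)\le\Phi_c^0(\lambda_c)+9\ell.\qquad\square$$

We now compare what the algorithm leaves in a cell with what the optimal solution leaves there. A *witness* for $c$ is a pair $(N,U)$ in which $N$ is a network with $\partial c\subseteq N\subseteq c$, $U$ is a subset of $V(c)$, and $N$ meets $D(v)$ for every $v\in W_c\setminus U$.

**Lemma 4.** Let $(N,U)$ be a witness for $c$, and let $x$ be the length of $N$ in the interior of $c$. For every $\lambda>0$,
$$\min\{\Phi_c(\lambda)+4\gamma\ell_c,\ \ \lambda R_c+\gamma x\}\le2\gamma\,(x+\lambda u(U)).\tag{8}$$
Moreover, if $x=0$, then $R_c\le2\gamma u(U)$.

*Proof:* The last claim follows from (8) by taking $\lambda$ so small that the right side is below $4\gamma\ell_c$. We prove (8) by induction from the bottom up.

Let $N'=N\cup O_c$. By (2), $|N'|\le x+6m_c\ell_c$. This network meets $D(v)$ for every $v\in V(c)\setminus U$ with $c^*(v)\succeq c$. For a child $b$, let $x_b$ be the length of $N'$ in the interior of $b$, and let $u_b=u(U\cap V(b))$. Put $x_0=|N'|-\sum_bx_b$ and $u_0=u(U)-\sum_bu_b$.

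Every point of $N'\cap b$ is joined to $\partial b$ within $N'\cap b$, because $N'$ is connected and contains $\partial c$. So $((N'\cap b)\cup\partial b,\ U\cap V(b))$ is a witness for $b$. Call $b$ *entered* if $x_b>0$ and
$$\Phi_b(\lambda)+4\gamma\ell_b\le2\gamma(x_b+\lambda u_b).\tag{9}$$
Call it *skipped* otherwise. By induction, using the last claim of the lemma when $x_b=0$, every skipped child satisfies
$$\lambda R_b+\gamma x_b\le2\gamma(x_b+\lambda u_b).\tag{10}$$

For every entered child $b$, replace the part of $N'$ in the interior of $b$ by $\partial b$. The result $G$ is a network, since $N'$ meets $\partial b$ and any path through $b$ can be rerouted along $\partial b$. It contains $\partial c$ and the corner of every entered child. It also meets the neighborhood of every POI outside $U$ with home $c$, since these neighborhoods are disjoint from the children. Hence
$$4\ell_c\le|G|\le x_0+\sum_{\text{entered}}4\ell_b+\sum_{\text{skipped}}x_b,\qquad opt(\lambda)\le|G|+\lambda u_0 .$$

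Take $S$ from Lemma 1, and let $S^*$ consist of $S$ and the entered children. Then $\mu(S^*)\le\mu(S)+2|G|$. Lemmas 1 and 2 give a rooted subtree $Y$ of $J_c$ whose length plus omitted penalty is at most
$$4800\rho\,(|G|+\lambda u_0+\ell_c)+480|G|+80\ell_c+\sum_{\text{skipped}}\pi_b(\lambda)\ \le\ \gamma(|G|+\lambda u_0)+\sum_{\text{skipped}}\pi_b(\lambda).$$

Extend $Y$ by the stem, which is paid, and by a minimizing subtree in each child that $Y$ reaches. A reached child contributes $\Phi_b(\lambda)$ to $f_\lambda$. Any other child contributes $\lambda R_b=\Phi_b(\lambda)+\pi_b(\lambda)$. Using (9) and (10), we get
$$\begin{aligned}\Phi^0_c(\lambda)&\le\gamma(|G|+\lambda u_0)+\sum_{\text{entered}}\Phi_b(\lambda)+\sum_{\text{skipped}}\lambda R_b\\&\le\gamma(x_0+\lambda u_0)+\sum_b2\gamma(x_b+\lambda u_b)\\&\le2\gamma(x+\lambda u(U))+12\gamma m_c\ell_c .\end{aligned}\tag{11}$$
This holds for every $\lambda>0$.

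In the first case of Step Three we have $R_c=0$, and (8) is clear. In the second case, note that $E_c\ge12\gamma m_c\ell_c+9\ell_c+8\gamma\ell_c$. For $\lambda\ge\lambda_c$, inequalities (6) and (11) bound the first term of the minimum in (8). For $\lambda=\theta\lambda_c$ with $\theta<1$, apply (7) and (11) at $\lambda_c$ and multiply by $\theta$:
$$\Phi_c(\lambda)\le\lambda R_c\le2\theta\gamma x+2\gamma\lambda u(U)-8\theta\gamma\ell_c .$$
If $\theta\ge1/2$, this bounds the first term of the minimum. If $\theta<1/2$, it bounds the second. □

**Lemma 5.** Every inner POI receives a pivot. For every upward closed family $\mathcal U$, the inner POIs with pivot in $\mathcal U$ have total load at most $2\gamma m(\mathcal U)$.

*Proof:* The witness $(\partial c,W_c)$ gives $R_c\le2\gamma u(W_c)$. A maximal cell has $W_c=\emptyset$, and all loads are positive. So every inner POI is settled.

Suppose $d(v)\in\mathcal U$. If the home of $v$ is in $\mathcal U$, then so is $c^*(v)$. Otherwise $v$ lies in a cell $c$ that is maximal among the cells outside $\mathcal U$, and $v$ is counted in $R_c$. The sets $W_c$ of these cells are disjoint, and their members have $c^*\in\mathcal U$ and homes outside $\mathcal U$. The total load is thus at most $2\gamma\,u(\{v:c^*(v)\in\mathcal U\})$, and (1) applies. □

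## IV. Approximation Algorithm for the Multi-Rooted Min-Max Cycle Cover Problem With Neighborhoods

### A. The Basic Idea

A *trip* of a cell $b$ is a walk in $b$ of length at most $4\ell_b$, together with a set of POIs whose neighborhoods it meets. We will put every POI $v$ on a trip of some cell $b\preceq d(v)$, using $O(\gamma m_b)$ trips for each $b$.

The payments do not give such trips directly. A cell may reach its POIs through edges that its descendants paid for, and one edge may be used in this way by many cells. We bound these repetitions with a linear program. We round it by top-down selection of hitting sets, a method from aggregation with deadlines on trees [14].

Consider the forest formed by the guide trees of the maximal cells. An edge $e$ has *cell* $c(e)=c$ if it is the stem of $c$ or belongs to $J_c$. Let $e^\uparrow$ be the edge just above $e$, if there is one. If $e$ is paid, let $p(e)\succeq c(e)$ be the cell that paid for it. Let $P_v$ be the path from an inner POI $v$ up to and including the stem of $d(v)$. Since each $X_c$ is a rooted subtree, the following holds.

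**(P)** Every edge $e$ of $P_v$ is paid, with $p(e)\preceq d(v)$. If $e'$ is paid, then every edge $e$ on the path from $e'$ up to the stem of $p(e')$ is paid, with $p(e)\preceq p(e')$.

### B. Algorithm

*1) Step One: Place the Boundary POIs.* Regard each boundary POI $v$ as a job of size $u(v)$, permitted on the cells that meet $D(v)$. By (1) and Fact 2, we can assign each such $v$ to a permitted cell $d(v)$ so that every cell $c$ receives a load of at most $m_c+1\le2m_c$. We call $d(v)$ the pivot of $v$.

If $D(v)$ misses the boundary of $d(v)$, it lies in the interior of $d(v)$. Then any cell boundary that it meets belongs to a descendant of $d(v)$. In either case $D(v)$ meets $\partial b$ for some $b\preceq d(v)$. Give each cell one trip along its boundary, and put $v$ on this trip of $b$.

*2) Step Two: Solve a Linear Program.* Run the algorithm of Section III. Introduce a variable $z_e(a)\in[0,1]$ for each edge $e$ and each cell $a\succeq c(e)$. Find a solution of
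$$z_e(a)\le z_{e^\uparrow}(a)\qquad\text{whenever }a\succeq c(e^\uparrow),\tag{12}$$
$$z_e\big([c(e),d(v)]\big)\ge1\qquad\text{for every inner POI }v\text{ and }e\in P_v,\tag{13}$$
$$\sum_e|e|\,z_e(a)\le88\gamma m_a\ell_a\qquad\text{for every cell }a.\tag{14}$$

*3) Step Three: Divide the Inner POIs Into Classes.* Let $\Delta_e=\{d(v):e\in P_v\}$. For $d\in\Delta_e$, define
$$I_{e,d}=\{a\in[c(e),d]:\ z_e((a,d])<1/2\}.$$
This is an interval of cells with top element $d$.

Process the edges from the top down, choosing a set $H_e$ of cells for each. The *candidates* for $e$ are the members of $H_{e^\uparrow}$, together with $c(e)$ if $e$ is a stem. Let $H_e$ be an inclusion-minimal set of candidates that meets $I_{e,d}$ for every $d\in\Delta_e$.

The *class* of an inner POI $v$ is any cell in $H_e\cap I_{e,d(v)}$, where $e$ is the lowest edge of $P_v$. Put $F_a=\{e:a\in H_e\}$. Lemma 7 provides a probability distribution $\omega_{e,a}$ on $[c(e),a]$ for each $e\in F_a$.

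*4) Step Four: Cut Each Class Into Trips.* Fix a cell $a$. Process, from the bottom up, the cells $b$ whose stems lie in $F_a$. Let
$$y_a(b)=\sum_{e\in F_a\cap T_b}|e|\,\omega_{e,a}(b),\qquad t_a(b)=\lfloor y_a(b)/\ell_b\rfloor .$$
Form a closed walk from $o_b$ by doubling the edges of $F_a\cap J_b$ and inserting the closed walks passed up by the children of $b$. It carries all POIs of class $a$ in $V(b)$ that are not yet on trips.

- If its length is less than $2t_a(b)\ell_b$, cut it into at most $t_a(b)$ trips of $b$.
- Otherwise, cut $t_a(b)$ trips of length $2\ell_b$ off its end. Close the remainder by a segment to $o_b$, and pass it up.

*5) Step Five: Distribute the Service.* Scan the POIs of each trip, closing a *full group* whenever its load reaches 1. Each group has load below 2, and each trip has at most one group that is not full. That group stays with the cell of the trip.

By a maximum flow computation, assign each full group from a trip of $b$ to a cell $a\succeq b$, so that each cell $a$ receives at most $3\gamma m_a$ full groups. Every cell divides its groups evenly among its crew. For each group it receives, a vehicle travels from its depot to the trip, follows the trip while serving the group, and returns.

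### C. Algorithm Analysis

**Lemma 6.** The system (12)–(14) is feasible.

*Proof:* Suppose first that each cell $a$ has a price $\alpha_a$ that is a power of two. For each paid edge $e'$, let $a(e')$ be the smallest cell among the cheapest cells of $[c(e'),p(e')]$. Set $z_e(a(e'))=1$ for every edge $e$ on the path from $e'$ up to the stem of $a(e')$. Set all other variables to zero. Then (12) holds, and (13) follows from (P).

Suppose that $z_e(a)=1$ because of $e'$. By (P), $e$ is paid and $p(e)\in[c(e'),p(e')]$, so $\alpha_a\le\alpha_{p(e)}$. Also, $a$ is strictly cheaper than every cell of $[c(e),a)$. Hence the cells $a$ with $z_e(a)=1$ have distinct prices, and these sum to at most $2\alpha_{p(e)}$. By Lemma 3,
$$\sum_a\alpha_a\sum_e|e|\,z_e(a)\le2\sum_{e\text{ paid}}\alpha_{p(e)}|e|\le\sum_a\alpha_a\cdot44\gamma m_a\ell_a .$$

For arbitrary positive prices, rounding up to powers of two gives the same bound with 88 in place of 44. Constraints (12) and (13) define a nonempty polytope, so the bound extends to nonnegative prices by continuity. If no point of this polytope satisfied (14), Farkas' lemma would give nonnegative prices for which every point violates the bound. This is a contradiction. □

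**Lemma 7.** The sets $H_e$ exist. Each $F_a$ is a rooted subtree of $T_a$ that contains the POIs of class $a$. One can compute probability distributions $\omega_{e,a}$ on $[c(e),a]$, for $a\in H_e$, such that $\sum_{a\in H_e}\omega_{e,a}\le4z_e$.

*Proof:* Let $d\in\Delta_e$. If $e$ is the stem of $d$, then $d$ is a candidate in $I_{e,d}$. Otherwise $d\in\Delta_{e^\uparrow}$, and (12) gives $I_{e^\uparrow,d}\subseteq I_{e,d}$. So by induction the candidates meet every required interval.

A cell $a$ first becomes a candidate at its own stem, and after that it can only be inherited downward. This proves the claim about $F_a$.

Write $H_e=\{a_1\prec\dots\prec a_s\}$. By minimality, each $a_i$ is the only member of $H_e$ in some interval $I_{e,d}$. For $i=1$, the definition of this interval and (13) give $z_e([c(e),a_1])\ge1/2$. For $1<i<s$, we have $a_{i+1}\succ d$ and $a_{i-1}\notin I_{e,d}$, so $z_e((a_{i-1},a_{i+1}])\ge1/2$. It follows that
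$$z_e([c(e),a_i])\ge\tfrac12\lceil i/2\rceil\ge i/4\qquad\text{for all }i.$$
List the mass of $4z_e$ from the smallest cell upward, and let $\omega_{e,a_i}$ be its $i$th unit. □

**Lemma 8.** Every POI $v$ is put on a trip of a cell $b\preceq d(v)$. Each cell $b$ has at most $353\gamma m_b$ trips.

*Proof:* Step One handles the boundary POIs. Fix a class $a$, and let
$$Q(b)=\sum_{e\in F_a\cap T_b}|e|\,\omega_{e,a}((b,a]).$$
We claim that a walk passed up by $b$ has length less than $2Q(b)$.

The number $Q(b)+y_a(b)$ is the sum of $2\ell_b$ for the stem, the length of $F_a\cap J_b$, and the values of $Q$ at the children. By induction, the closed walk formed at $b$ has length at most $2Q(b)+2y_a(b)-4\ell_b$. If a remainder is passed up, we have removed a length of $2t_a(b)\ell_b>2y_a(b)-2\ell_b$ and added at most $\sqrt2\ell_b$. This proves the claim.

Since $Q(a)=0$, cell $a$ passes nothing up. So each POI $v$ of class $a$ is on a trip of a cell $b\preceq a\preceq d(v)$.

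By Lemma 7 and (14),
$$\sum_at_a(b)\le\frac4{\ell_b}\sum_e|e|\,z_e(b)\le352\gamma m_b.$$
The boundary trip adds one. □

**Lemma 9.** The assignment of full groups in Step Five exists.

*Proof:* Take any set of full groups. The cells permitted for at least one of them form an upward closed family $\mathcal U$. By Lemma 8, all POIs in these groups have their pivots in $\mathcal U$. By Lemma 5 and Step One, their total load is at most $(2\gamma+2)m(\mathcal U)$. Each full group has load at least 1, so there are at most $3\gamma m(\mathcal U)$ groups in the set. Hall's theorem gives the assignment. □

**Theorem 1.** Consider a class of compact connected neighborhoods in the plane that has the primitives of Section II-A and a $\rho$-procedure. For this class, the multi-rooted min-max cycle cover problem with arbitrary speeds and vehicle-independent service times has a polynomial-time $O(\rho)$-approximation algorithm.

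*Proof:* There are at most $4K$ cells, the guide forest has $O(n+K)$ edges, and every step takes polynomial time. For $B\ge OPT$, Lemmas 5–9 show that no step fails.

A cell $a$ receives at most $356\gamma m_a$ groups. A vehicle belongs to at most four crews, so it receives at most $1424\gamma$ groups. Suppose that vehicle $k$ receives a group through its cell $a$. The trip of the group lies in $a$, and $\ell_a\le2L_k$. The distance traveled for the group is at most
$$4\ell_a+2\big(L_k/2+\sqrt2\ell_a\big)\le15L_k,$$
which takes time at most $15B$. The group has load below 2, so its service takes time at most $4B$.

Hence $w(C_k)\le19\cdot1424\gamma B=O(\rho)B$. One of the guesses has $OPT\le B\le2\,OPT$, and the theorem follows. □

## V. Approximation Algorithm for Disks of Arbitrary Radii

It remains to give an $O(1)$-procedure for disks. Fact 3 handles the case in which all disks must be met. We use a linear program to decide which disks to meet.

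### A. Algorithm

We are given $q\ge1$ disks with penalties $\pi_v$ in a square of side $\ell$ with corner $o$. Lay a grid graph of spacing $\delta=\ell/q$ over the square. Let $D^+_v$ be disk $v$ with its radius increased by $\delta$.

Find edge capacities $x_e\ge0$ and numbers $y_v\in[0,1]$ that minimize
$$\delta\sum_ex_e+\sum_v\pi_v(1-y_v).\tag{15}$$
The constraint, for each $v$ separately, is that the grid vertices in $D^+_v$ can send a flow of value $y_v$ to $o$ within the capacities $x$. It is void if $o\in D_v^+$.

*Keep* the disks with $y_v\ge1/2$. If there are none, return $\{o\}$. Otherwise apply Fact 3 to the kept disks $D_v^+$. Join the resulting tour to each kept original disk by a segment of length at most $\delta$. Finally, join $o$ to one of the points reached in these disks.

### B. Algorithm Analysis

Let $\Lambda=2\delta\sum_ex_e$ be the total capacity-weighted length for the capacities $2x$. The second half of the next proof applies the squares and sentinel points of [8] to a fractional network.

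**Lemma 10.** There is a tour of length $O(\Lambda)$ that meets all kept disks $D_v^+$.

*Proof:* In this proof, "disk" means a kept disk $D_v^+$. Each disk can send a unit flow to $o$ within the capacities $2x$.

We first construct a tree that passes near every disk. Consider the disks whose concentric doubles do not contain $o$, in order of increasing radius. Select a disk if its double is disjoint from the doubles of the disks selected before. For a selected disk of radius $r$, every flow path crosses the annulus between the disk and its double. This annulus therefore holds a capacity-weighted length of at least $r$. The annuli are disjoint, so the selected radii sum to at most $\Lambda$.

For each selected disk, add its boundary circle and one radius, with capacity 1, and make all crossings vertices. Now each selected center can send a unit flow to $o$, and the total weighted length is at most $9\Lambda$. By Fact 1, some tree $G$ of length at most $18\Lambda$ contains $o$ and all selected centers. By the selection rule, the center of any disk of radius $r$ is within distance $4r$ of $G$.

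We next reach the disks that $G$ misses. Take a Whitney decomposition of $\mathbb R^2\setminus G$ [10, Ch. VI]. It covers this set by closed squares $Q$ with disjoint interiors and
$$\operatorname{diam}Q\le\operatorname{dist}(Q,G)\le4\operatorname{diam}Q,$$
and the concentric $9/8$-dilates of these squares have bounded overlap. Only finitely many of the squares meet a missed disk, and we consider only those.

Let $\varphi_Q$ be the maximum flow from the grid vertices in $Q$ to $o$, truncated at 1. Each path from $Q$ to $o$ has length $\Omega(\operatorname{diam}Q)$ inside the dilate of $Q$. Bounded overlap then gives
$$\sum_Q\varphi_Q\operatorname{diam}Q=O(\Lambda).$$
For a missed disk $D$, splitting its unit flow by starting square shows that $\sum_{Q\cap D\ne\emptyset}\varphi_Q\ge1$.

The *sentinels* of $Q$ are the points of a square lattice of spacing $\operatorname{diam}(Q)/5$ that lie within distance $\operatorname{diam}Q$ of $Q$. There are $O(1)$ of them. Suppose that $Q$ meets a disk $D$ of radius $r$. Then $\operatorname{diam}Q\le\operatorname{dist}(Q,G)\le5r$. Shrink $D$ toward a point of $Q\cap D$ until its radius is $\operatorname{diam}(Q)/5$. The shrunken disk contains a sentinel of $Q$, and hence so does $D$.

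Give each sentinel of $Q$ the weight $\operatorname{diam}Q$ and the fractional value $\varphi_Q$. This is a fractional hitting set for the missed disks, of weight $O(\Lambda)$. By Fact 4 there is an integral one of weight $O(\Lambda)$. Join each chosen sentinel to $G$ by a segment, whose length is at most six times the weight of the sentinel. The resulting connected graph has length $O(\Lambda)$ and meets every disk. Doubling its edges gives the tour. □

**Lemma 11.** The algorithm of Section V-A is an $O(1)$-procedure.

*Proof:* Take an optimal network, of length $z$. There is a closed polygon of length at most $2z$ through $o$ and one point in each disk that the network meets. Move these points to their nearest grid vertices, which lie in the corresponding disks $D_v^+$, and route the polygon along the grid. Its length becomes at most $2\sqrt2z+2q\delta$. Hence the optimum of (15) is at most $3\,opt+2\ell$.

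The disks that are not kept have total penalty at most $2\sum_v\pi_v(1-y_v)$. By Lemma 10 and Fact 3, the computed tour has length $O(\Lambda)$. The added segments have total length at most $q\delta+\sqrt2\ell=O(\ell)$. The value of the output is thus $O(opt+\ell)$. □

**Theorem 2.** Given $n$ POIs in the plane with disk neighborhoods of arbitrary radii and vehicle-independent service times, and $K$ vehicles with arbitrary depots and speeds, one can find in polynomial time a solution whose longest tour time is at most $\kappa\cdot OPT$, where $\kappa$ is an absolute constant.

*Proof:* Combine Theorem 1 and Lemma 11. □

## VI. Related Work

Most work on min-max routing assumes identical vehicles and point POIs. Frederickson *et al.* [15] introduced tour splitting for one depot, and Even *et al.* [16] combined tree splitting with matching for multiple roots. Xu *et al.* [17] and Yu and Liu [18] improved the ratios for cycle covers. Monroe and Mount [19] gave an approximation scheme in the plane for one depot and a fixed number of vehicles. Guo *et al.* [20] included monitoring times. Das *et al.* [21] obtained a constant ratio for min-max tree cover when each tree may serve only a bounded number of vertices. Their problem has two resources, as ours does, but all trees share one length bound.

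For neighborhoods and one vehicle, Dumitrescu and Tóth [8] gave a constant ratio for arbitrary disks. For several vehicles, Kim *et al.* [2] and then Deng *et al.* [1] gave bounds with an additive radius term. The latter paper is the starting point of ours.

For different speeds, the closest work is the single-depot algorithm of Gørtz *et al.* [3]. Li [4] recently improved the guarantees for their problems. These models have neither neighborhoods nor speed-independent service times. Kim *et al.* [22] studied reconnaissance by drones with different departure times or speeds. As far as we know, their results do not give a ratio independent of the speeds for the present problem. Kumar *et al.* [23] developed heuristics for the heterogeneous multi-depot problem.

Several devices in our proofs have earlier sources, in addition to the facts of Section II-C and the methods of [8], [12], and [14] credited above. Replacing the part of a network inside a square by the boundary of the square goes back to Karp [13]. The nested minimizers in Step Three of Section III form a decomposition by density, as in Sidney [24]. What is new here, to our knowledge, is the separation of travel and service by pivots, the invariant (8), and the conversion of one-time payments into trips.

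## VII. Conclusion

We proved that the single-rooted and multi-rooted min-max cycle cover problems with disk neighborhoods in the plane have a constant approximation ratio, for arbitrary speeds, radii, and vehicle-independent service times. For other connected neighborhoods, we reduced the fleet problem to a single-vehicle prize-collecting problem at the loss of a constant factor.

The result is theoretical, and we have not evaluated the algorithm experimentally. Its constant is very large, so for equal speeds and a small common radius the numerical bounds of [1] are better. Our proof does not cover service times that depend on the vehicle, nor metrics other than the plane.
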